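\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill\rule{2.3mm}{2.3mm}\par\medskip}

\begin{document}

\begin{center}
{\LARGE Best-Response Iterations in Rent-Seeking Contests with Private Costs:
Stability and a Sharp Distribution-Free Rate}

\vspace{0.6cm}
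Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
Guo, Xu and Zhang \cite{GXZ} compute polynomial equilibria of rent-seeking contests with private
costs by a Gauss--Seidel method, which they use as a heuristic. When two players' costs are public,
this method is unstable once the costs differ by a factor of more than $3+2\sqrt2$. We ask whether
widely dispersed private costs can have the same effect, and show that independent and identically
distributed costs cannot. For two players, the method converges locally to any positive symmetric
equilibrium, with asymptotic rate per best response at most
\[
\rho_*=\frac{4}{\pi^2}\max_{t>0}\frac{t^2}{\sinh t}\approx0.4477 .
\]
This holds for every cost distribution, discrete or continuous, and every polynomial degree, and
$\rho_*$ is the best such constant. For $n\ge3$ players, best responses in random order converge
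locally to any interior symmetric equilibrium. For $n\geq5$, damped simultaneous best responses do so
for every step size below $4/n$, which is the threshold under complete information. Finally, we prove
global convergence of the exact two-player iteration for a class of distributions that contains all
uniform ones.

\section{Introduction}

In a rent-seeking contest, each player wins a prize with probability proportional to its effort.
When effort costs are private, a strategy is a behavioural function from costs to efforts. Existence
and uniqueness of equilibrium are well understood \cite{Ew14,EQ,Fey,Ui}, but closed forms are rare,
so that much of what is known about the equilibrium comes from computation \cite{Ew14,Fey,Ry}.

Fey \cite{Fey} computed the equilibrium iteratively for two players with uniformly distributed
costs. Guo, Xu and Zhang \cite{GXZ} restricted the behavioural functions to polynomials, discretized
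the prior, and solved the resulting game by alternating best responses \cite[Algorithm 5.1]{GXZ}.
They proved convergence results for the two approximations, but not for the algorithm. It performs
well in their tests, although their costs range from $0.01$ to $1.01$.

The theory for complete information gives reason to expect otherwise. Puu \cite{Puu91} found, in the
equivalent Cournot duopoly, that the equilibrium repels best responses when the ratio of the costs
exceeds $3+2\sqrt2$. For equal costs, Ewerhart \cite{Ew17} constructed a best-response potential, and
Ghosh and Goldberg \cite{GG} proved fast convergence for two alternating players and for $n$ players
moving in random order; see \cite{Gh23} for convex costs. Ghosh and Goldberg also exhibited cycles for
unequal costs. Convergence for general unequal costs has been obtained in continuous time or with
small steps, by Elkind, Ghosh and Goldberg \cite{EGG} and by Ghosh \cite{Gh26}.

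For Bayesian games, Su and Xu \cite[Theorem 4.1]{SX} proved that the best-response map is a
contraction when the largest cross derivatives of the utilities are small relative to their smallest
curvatures. In a two-player contest this condition fails once the largest admissible effort is three
times the smallest. We know of no earlier result that gives stability of undamped best responses for
every distribution of private costs.

This paper asks whether a common distribution of private costs can make the iteration unstable, and
how slow it can make it. The results are as follows.

\begin{itemize}
\item For two players, the worst local rate of convergence, over all cost distributions and all
polynomial decision rules, is exactly $\rho_*$ (Theorem \ref{t:rate}). Each sweep of the algorithm of
\cite{GXZ} thus asymptotically multiplies the error by at most $\rho_*^2<0.2005$. The proof rests on
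a sharp Hilbert-type inequality for two independent copies of a random variable
(Proposition \ref{p:hilbert}).

\item For $n\ge5$ players, private costs do not lower the critical step size $4/n$ of simultaneous
best responses (Theorem \ref{t:jacobi}). For $n\ge3$, undamped best responses in random order
converge locally at a rate that does not depend on the distribution (Theorem \ref{t:random}).

\item For two players and unrestricted behavioural functions, convergence is global under explicit
conditions that every uniform distribution satisfies (Theorem \ref{t:global} and
Corollary \ref{c:uniform}).
\end{itemize}

In the local results the rates are distribution-free, but the neighbourhoods of convergence are not.
We do not prove global convergence for arbitrary distributions or for polynomial decision rules.

Section 2 describes the model and the algorithm. Section 3 determines the rate for two players,
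Section 4 treats more players, and Section 5 deals with global convergence and uniform costs.

\section{The model}

There are $n\ge2$ players, and we put $q:=n-1$. The types $\theta_1,\dots,\theta_n$ are independent
with a common distribution $\eta$ on $\Theta=[\alpha,\beta]$, where $0<\alpha\le\beta$. No regularity
of $\eta$ is required. As in \cite[Section 5]{GXZ}, player $i$ chooses an effort $a_i$ in
$\mathcal{A}=[\epsilon,1/\alpha]$, where $0\le\epsilon<1/\alpha$, and receives
\[
\frac{a_i}{a_1+\dots+a_n}-\theta_ia_i .
\]
The value of the fraction at the zero profile will play no role.

Let $\F$ be the set of measurable functions from $\Theta$ to $\mathcal A$. Functions that agree
$\eta$-almost everywhere are identified, and infima and suprema are essential ones. The players choose
from a set $\K$, which is either $\F$ or a nonempty closed convex subset of $\F$ of finite dimension.
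The discretized polynomial model of \cite{GXZ} on a symmetric product grid is the case where $\eta$
has finite support and $\K$ consists of the polynomials of degree at most $d$ whose values on that
support lie in $\mathcal A$.

Suppose that the rivals of player 1 use $f_2,\dots,f_n\in\K$ with positive infima. Define
\[
Y:=\sum_{j=2}^nf_j(\theta_j),\qquad \psi(x,y):=\frac{y}{(x+y)^2},\qquad \phi(x):=\E[\psi(x,Y)].
\]
The best response $g=T(f_2,\dots,f_n)$ maximizes
$\E[g(\theta_1)/(g(\theta_1)+Y)-\theta_1g(\theta_1)]$ over $\K$. It is unique by strict concavity and
is characterized by
\begin{equation}\label{e:VI}
\E\big[(\phi(g(\theta))-\theta)(\tilde g(\theta)-g(\theta))\big]\le0\qquad\text{for all }\tilde g\in\K,
\end{equation}
where $\theta$ has distribution $\eta$. When $\K=\F$, this inequality holds type by type. Since
$x\psi(x,y)\le1/4$, we then have
\begin{equation}\label{e:upper}
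g(\theta)\le\max\{\epsilon,1/(4\theta)\}.
\end{equation}

\begin{alg}[Gauss--Seidel method for two players]\label{a:GS}\rm
Choose $f^0\in\K$ and set $f^{k+1}:=Tf^k$. The even iterates belong to player 1 and the odd ones to
player 2, so one sweep of \cite[Algorithm 5.1]{GXZ} consists of two steps.
\end{alg}

\begin{assu}\label{A}
The function $f^*\in\K$ satisfies $\inf f^*>0$ and $f^*=T(f^*,\dots,f^*)$.
\end{assu}

Such a positive symmetric equilibrium exists in each of the following situations.
\begin{itemize}
\item[1.] Let $\epsilon>0$. Then Brouwer's theorem applies if $\K$ has finite dimension. If $\K=\F$,
best responses are equi-Lipschitz and Schauder's theorem applies as in \cite{GXZ}.

\item[2.] Let $\epsilon=0$, let $\eta$ have finite support, and let $\K$ be $\F$ or a polynomial class.
Take a symmetric equilibrium $f$ for a positive lower bound $\epsilon'$. Testing (\ref{e:VI}) with
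$\tilde g=1/\alpha$ gives $\E[\phi(f(\theta))]\le\beta+\alpha/4$. At an atom $\theta$ of mass $p$ we
have $\phi(f(\theta))\ge p^qq/(n^2f(\theta))$. Hence $f$ has a positive lower bound independent of
$\epsilon'$. For small $\epsilon'$ the constraint $f\ge\epsilon'$ is inactive, and by concavity $f$ is
an equilibrium for $\epsilon=0$.

\item[3.] Theorem \ref{t:global} provides $f^*$ for $n=2$, $\epsilon=0$ and many continuous
distributions.
\end{itemize}

\begin{ex}[Instability with public costs \cite{Puu91}]\label{x:puu}\rm
Let two players have known costs $\theta_1,\theta_2$, and let $\epsilon=0$. The equilibrium efforts
satisfy $x_1/x_2=\theta_2/\theta_1$, and the best response of player $i$ to player $j$ has slope
$(x_i-x_j)/(2x_j)$ there. To first order, a sweep multiplies the error by
$-(\theta_1-\theta_2)^2/(4\theta_1\theta_2)$. For costs in $[0.01,1.01]$ the modulus of this factor can
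exceed $24$. The example also shows that the results below do not extend to arbitrary player-specific
distributions.
\end{ex}

\section{Rate of convergence of the Gauss--Seidel method}

Let $t_0$ be the positive root of $\tanh t=t/2$. It maximizes $t^2/\sinh t$ and satisfies
$1.9<t_0<1.92$. Thus $\rho_*=4t_0^2/(\pi^2\sinh t_0)$. We begin with an elementary inequality.

\begin{lema}[A tangent majorant]\label{l:major}
For every real $v$,
\[
\frac{(t_0+v)^2}{\sinh(t_0+v)}\le\frac{t_0^2}{\sinh t_0}\cdot\frac{1+4v^2/\pi^2}{\cosh v},
\]
where the left side is read as $0$ at $v=-t_0$.
\end{lema}

\begin{pf}
We may assume $v>-t_0$. Put $a:=1/t_0$, so that $a^2<0.28$ and $\coth t_0=2a$. Then
$\sinh(t_0+v)=\sinh t_0\cosh v\,(1+2a\tanh v)$. Since $4/\pi^2>2/5$, it suffices to prove
\begin{equation}\label{e:scalar}
(1+av)^2\le(1+\tfrac25v^2)(1+2a\tanh v).
\end{equation}
For $y\ge0$ we have
\begin{equation}\label{e:tanh}
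y\le(1+\tfrac13y^2)\tanh y\le(1+\tfrac25y^2)\tanh y\le y+\tfrac1{15}y^3 .
\end{equation}
Indeed, for odd $j$ the coefficients of $y^j/j!$ in the odd functions
\[
(3+y^2)\sinh y-3y\cosh y\qquad\text{and}\qquad y(15+y^2)\cosh y-(15+6y^2)\sinh y
\]
are $(j-1)(j-3)$ and $(j-1)(j-3)(j-5)$, and these are nonnegative.

If $v\ge0$, then by (\ref{e:tanh}) the right side of (\ref{e:scalar}) is at least
$1+2av+\frac25v^2\ge(1+av)^2$. If $v=-y$ with $0<ay\le0.9$, it is at least
\[
1-2ay+\big(\tfrac25-\tfrac2{15}ay\big)y^2\ge1-2ay+0.28y^2\ge(1-ay)^2 .
\]
If $v=-y$ with $0.9<ay<1$, concavity of $\tanh$ on $[0,\infty)$ gives
\[
1-2a\tanh y=2a(\tanh t_0-\tanh y)\ge2(1-t_0^2/4)(1-ay)>0.15(1-ay)\ge(1-ay)^2 .
\]
This proves (\ref{e:scalar}) in all cases.
\end{pf}

The next inequality is the core of the paper. Comparing a kernel with a majorant on the Fourier side
is a classical route to Hilbert-type inequalities, see \cite{CL,Va}. Here the right side is itself
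quadratic in an arbitrary distribution, and the majorant is chosen to fit it.

\begin{prop}[A sharp inequality for independent copies]\label{p:hilbert}
Let $X$ be a random variable with values in a compact subset of $(0,\infty)$, let $U$ be a square
integrable complex random variable, and let $(X',U')$ be an independent copy of $(X,U)$. Then
\begin{equation}\label{e:hilbert}
\left|\E\left[\frac{X-X'}{(X+X')^3}\,U\overline{U'}\right]\right|
\le\rho_*\,\E\left[\frac{2X'}{(X+X')^3}\,|U|^2\right].
\end{equation}
The constant cannot be lowered, even if $X$ takes finitely many values and $U$ is a function of $X$.
\end{prop}

\begin{pf}
With $r=\log(x/y)$, define
\[
k_0(r):=\frac{xy}{(x+y)^2},\qquad k_1(r):=\ii\,\frac{xy(x-y)}{(x+y)^3}=-\ii k_0'(r),\qquad
k_2(r):=\frac{2(xy)^{3/2}}{(x+y)^3}.
\]
Write $\hat k(\xi)=\int k(r)e^{-\ii\xi r}dr$. Euler's beta integral gives
$\hat k_0(\xi)=|\Gamma(1+\ii\xi)|^2$ and $\hat k_2(\xi)=|\Gamma(\frac32+\ii\xi)|^2$. Hence
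\[
\hat k_1(\xi)=\frac{\pi\xi^2}{\sinh\pi\xi},\qquad
\hat k_2(\xi)=\frac{\pi(1+4\xi^2)}{4\cosh\pi\xi}.
\]
Let $\xi_0:=t_0/\pi$ and $k(r):=\rho_*e^{\ii\xi_0r}k_2(r)-k_1(r)$. Lemma \ref{l:major} with
$v=\pi(\xi-\xi_0)$ says precisely that $\hat k(\xi)\ge0$. By Fourier inversion and independence,
\[
\E\left[k\Big(\log\frac{X}{X'}\Big)\frac{U\overline{U'}}{XX'}\right]
=\frac1{2\pi}\int\hat k(\xi)\,\big|\E[X^{\ii\xi-1}U]\big|^2d\xi\ge0 .
\]
The expectation on the left of (\ref{e:hilbert}) is purely imaginary, as is seen by exchanging the
two copies. Therefore
\[
\ii\,\E\left[\frac{(X-X')U\overline{U'}}{(X+X')^3}\right]
\le\rho_*\E\left[\frac{2\sqrt{XX'}\,|U||U'|}{(X+X')^3}\right]
\le\rho_*\E\left[\frac{X'|U|^2+X|U'|^2}{(X+X')^3}\right].
\]
The last term is the right side of (\ref{e:hilbert}). Replacing $U$ by $\overline U$ changes the sign
of the first term, and (\ref{e:hilbert}) follows.

For sharpness, let $X$ have density proportional to $x^{-1/2}$ on $[1,e^N]$ and let
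$U=X^{1/2-\ii\xi_0}$. The modulus of the ratio of the two expectations in (\ref{e:hilbert}) is
\[
\frac{\big|\int_{-N}^N(N-|r|)k_1(r)e^{-\ii\xi_0r}dr\big|}{\int_{-N}^N(N-|r|)k_2(r)\,dr}
\longrightarrow\frac{\hat k_1(\xi_0)}{\hat k_2(0)}=\rho_*\qquad(N\to\infty).
\]
For fixed $N$ both integrands in (\ref{e:hilbert}) are continuous functions of $(X,X')$ on
$[1,e^N]^2$. The distribution of $X$ may thus be approximated weakly by finitely supported ones.
\end{pf}

We next linearize the best-response map, for any $n$. Under Assumption \ref{A}, put
\[
X_j:=f^*(\theta_j),\qquad S:=X_1+\dots+X_n,
\]
and write $u_j:=u(\theta_j)$ for $u\in L^2(\eta)$. Define
\begin{equation}\label{e:B}
D(\theta_1):=\E\left[\frac{2(S-X_1)}{S^3}\,\Big|\,\theta_1\right],\qquad
(Bu)(\theta_1):=\frac1{D(\theta_1)}\E\left[\frac{2X_1-S}{S^3}\,u_2\,\Big|\,\theta_1\right].
\end{equation}
The function $D$ lies between two positive constants. So $\langle u,v\rangle_*:=\E[Du\bar v]$ defines
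a norm $\|\cdot\|_*$ equivalent to that of $L^2(\eta)$. Adjoints and operator norms refer to this
inner product. The letter $C$ denotes constants that may depend on $n$, $\eta$, $\K$ and $f^*$.

\begin{lema}[Linearization of the best response]\label{l:lin}
Let Assumption \ref{A} hold, and let $f_2,\dots,f_n\in\K$ satisfy $f_j\ge f^*/2$. Put
\[
e:=\sum_{j=2}^n(f_j-f^*),\qquad r:=\sum_{j=2}^n\|f_j-f^*\|_*,\qquad v:=T(f_2,\dots,f_n)-f^*.
\]
Then
\begin{itemize}
\item[(i)] $\|v\|_\infty\le Cr$;
\item[(ii)] $\|v\|_*\le\|Be\|_*+Cr^2$;
\item[(iii)] if $\K=\F$, $\inf f^*>\epsilon$ and $r$ is small, then $\|v-Be\|_\infty\le Cr^2$.
\end{itemize}
\end{lema}

\begin{pf}
On the rectangle $[0,1/\alpha]\times[\frac12\inf f^*,n/\alpha]$ the function $\psi$ is smooth, with
\[
\psi_x=-\frac{2y}{(x+y)^3}\le-\sigma,\qquad\psi_y=\frac{x-y}{(x+y)^3},
\]
for some $\sigma>0$. Let $\phi^*$ be the function $\phi$ for the rivals' profile $(f^*,\dots,f^*)$.
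Then $\phi'\le-\sigma$ and $|\phi-\phi^*|\le Cr$ on $\mathcal A$. Adding the inequalities
(\ref{e:VI}) for $f^*+v$ and for $f^*$, each tested with the other, gives
\begin{equation}\label{e:mono}
\E\big[(\phi(f^*+v)-\phi^*(f^*))\,v\big]\ge0 .
\end{equation}
Thus $\sigma\E[v^2]\le Cr\,\E|v|$. In finite dimension, (i) follows from the equivalence of norms. If
$\K=\F$, then (\ref{e:mono}) holds type by type and gives $\sigma|v|\le Cr$.

By (i) and Taylor's formula for $\psi$, uniformly in the type,
\begin{equation}\label{e:taylor}
\phi(f^*+v)-\phi^*(f^*)=D\cdot(Be-v)+O(r^2).
\end{equation}
Substitution in (\ref{e:mono}) gives $\|v\|_*^2\le\langle Be,v\rangle_*+Cr^2\|v\|_*$, and hence (ii).
In case (iii), the values of $f^*$ and $f^*+v$ are interior to $\mathcal A$ by (i) and
(\ref{e:upper}). The left side of (\ref{e:taylor}) is then $\theta-\theta=0$.
\end{pf}

\begin{thm}[Sharp distribution-free rate]\label{t:rate}
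Let $n=2$.
\begin{itemize}
\item[(i)] Let Assumption \ref{A} hold. If $\|f^0-f^*\|_\infty$ is small enough, then
Algorithm \ref{a:GS} is well defined,
\[
\|f^{k+1}-f^*\|_*\le\rho_*\|f^k-f^*\|_*+C\|f^k-f^*\|_*^2,
\]
and $\limsup_{k\to\infty}\|f^k-f^*\|_\infty^{1/k}\le\rho_*$.
\item[(ii)] For every $\rho<\rho_*$ there is a finitely supported $\eta$ with the following property.
For $\epsilon=0$ and $\K=\F$, Assumption \ref{A} holds, and there are starting points arbitrarily
close to $f^*$ for which $\lim_k\|f^k-f^*\|_\infty^{1/k}>\rho$. The same is true for polynomial
decision rules of all sufficiently large degrees.
\end{itemize}
\end{thm}

\begin{pf}
Part (i). For $n=2$,
\[
\langle Bu,v\rangle_*=\E\left[\frac{X_1-X_2}{(X_1+X_2)^3}\,u_2\bar v_1\right],\qquad
\|u\|_*^2=\E\left[\frac{2X_2}{(X_1+X_2)^3}\,|u_1|^2\right].
\]
So $B$ is skew-adjoint, and its norm is the supremum of $|\langle Bu,u\rangle_*|$ over complex unit
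vectors $u$. By Proposition \ref{p:hilbert}, $\|B\|\le\rho_*$. Put $r_k:=\|f^k-f^*\|_*$. If
$f^k\ge f^*/2$ and $r_k$ is small, Lemma \ref{l:lin} gives
\[
r_{k+1}\le(\rho_*+Cr_k)r_k\le r_k/2,\qquad\|f^{k+1}-f^*\|_\infty\le Cr_k\le\tfrac12\inf f^* .
\]
The assertions follow by induction.

Part (ii). Take a finitely valued $X$ for which (\ref{e:hilbert}) fails, for some function $U$ of $X$,
when $\rho_*$ is replaced by $\rho>0$. The function $\phi^*(x):=\E[\psi(x,X)]$ is strictly decreasing.
Let $\eta$ be the distribution of $\phi^*(X)$, and let $f^*$ be the inverse of $\phi^*$ on the support
of $\eta$. Then $0<f^*(\theta)\le1/(4\theta)$ and $\phi^*(f^*(\theta))=\theta$, and $f^*(\theta)$ is
distributed as $X$. Thus Assumption \ref{A} holds and $\|B\|>\rho$.

Let $H$ be the eigenspace of $-B^2$ for the eigenvalue $\|B\|^2$. Both $H$ and $H^\perp$ are invariant
under $B$. On $H$ the operator $B$ multiplies norms by $\|B\|$, and on $H^\perp$ its norm is smaller.
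Start with a small nonzero error in $H$. By Part (i) and Lemma \ref{l:lin} (iii), the $H$-component of
the error remains the larger of the two, and its norm is multiplied by $\|B\|+O(r_k)$ at step $k$.
The limit is therefore $\|B\|$. Finally, if $\eta$ has $M$ atoms, the polynomial class coincides with
$\F$ for $d\ge M-1$.
\end{pf}

The skew-adjointness of $B$ reflects the known strategic equivalence of the contest to a zero-sum game
\cite{MV}. That equivalence also holds in Example \ref{x:puu}, so it cannot give stability by itself.
The bound on $\|B\|$ comes from the fact that the two efforts are independent samples from one
distribution. Note also that Part (i) allows any of the constraints defining $\K$ to be active.

\section{Contests with more than two players}

In this section $n\ge3$, $\K=\F$, and Assumption \ref{A} holds with $\inf f^*>\epsilon$.

\subsection{The numerical range of the linearization}

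The operator $B$ is no longer skew-adjoint, and we need to control its symmetric and skew parts
together.

\begin{prop}[Numerical range]\label{p:range}
Let $u$ be complex with $\|u\|_*=1$, and let $z:=q\langle Bu,u\rangle_*$. There are $P,W\ge0$ with
$P+W=1$ such that
\begin{equation}\label{e:rect}
\Re z=-\frac{n-2}{2}P,\qquad|\Im z|\le\frac n2\rho_*,
\end{equation}
and, if $n\ge4$,
\begin{equation}\label{e:ellipse}
(\Im z)^2\le W\left(\frac{3n}{4}P+\frac9{16}W\right).
\end{equation}
\end{prop}

\begin{pf}
Put $Z:=X_3+\dots+X_n$. By (\ref{e:B}) and exchangeability,
\[
1=2q\,\E\frac{X_2|u_1|^2}{S^3},\qquad
\Re z=-q\,\E\frac{Zu_2\bar u_1}{S^3},\qquad
\ii\Im z=q\,\E\frac{(X_1-X_2)u_2\bar u_1}{S^3}.
\]
Condition on $Z$ and apply Proposition \ref{p:hilbert} to $(X_1+Z/2,\bar u_1)$. This gives
\[
|\Im z|\le q\rho_*\,\E\frac{(2X_2+Z)|u_1|^2}{S^3}=\frac n2\rho_* .
\]

For $t>0$ let $L(t):=\E[e^{-tS}]$, and let $\E_t$ denote expectation under the density
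$e^{-tS}/L(t)$. The types remain independent and identically distributed under $\E_t$. Put
\[
\mu(t):=\E_t[X_1],\qquad m(t):=\E_t[u_1],\qquad V(t):=\tfrac12\E_t|u_1-u_2|^2=\E_t|u_1|^2-|m|^2 .
\]
Differentiation gives $L'=-n\mu L$ and
\begin{equation}\label{e:mprime}
m'=\mu m-\E_t[X_1u_1]=-\tfrac12\E_t[(X_1-X_2)(u_1-u_2)].
\end{equation}
Define, with all integrals over $(0,\infty)$,
\[
P:=q\int t^2L\mu|m|^2dt,\qquad W:=q\int t^2L\mu V\,dt,\qquad\zeta:=q\int t^2L\,\bar m\,m'\,dt .
\]
Inserting $2/S^3=\int t^2e^{-tS}dt$ into the first display of the proof, we obtain
\[
P+W=1,\qquad\Re z=-\frac{n-2}2P,\qquad\Im z=\Im\zeta .
\]

It remains to prove (\ref{e:ellipse}). Let $I_0:=q\int tL|m|^2dt$ and $I_1:=q\int t^3L|m'|^2dt$.
Since $\inf f^*>0$, the function $L|m|^2$ decays exponentially, and integration by parts gives
\begin{equation}\label{e:parts}
nP=-q\int t^2L'|m|^2dt=2I_0+2\Re\zeta .
\end{equation}
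To bound $I_1$ we use four players. Put $R:=X_1+X_2$, $R':=X_3+X_4$, $\Delta:=u_1-u_2$ and
$\Delta':=u_3-u_4$. By (\ref{e:mprime}) and $6/S^4=\int t^3e^{-tS}dt$,
\[
I_1=\frac{3q}2\,\E\frac{(X_1-X_2)(X_3-X_4)\Delta\overline{\Delta'}}{S^4},\qquad
W=\frac q2\,\E\frac{R'|\Delta|^2}{S^3}.
\]
Since $\sqrt{RR'}\le S/2$,
\[
|X_1-X_2||X_3-X_4||\Delta||\Delta'|\le RR'|\Delta||\Delta'|
\le\frac S4\big(R'|\Delta|^2+R|\Delta'|^2\big).
\]
Hence $I_1\le\frac32W$. The Cauchy--Schwarz inequality and (\ref{e:parts}) now yield
$|\zeta|^2\le I_0I_1\le\frac32W(\frac n2P-\Re\zeta)$. Consequently
\[
(\Im\zeta)^2\le\frac{3n}4WP-\frac32W\Re\zeta-(\Re\zeta)^2\le\frac{3n}4WP+\frac9{16}W^2,
\]
which is (\ref{e:ellipse}).
\end{pf}

For a profile $(f_1,\dots,f_n)$, write $e=(f_1-f^*,\dots,f_n-f^*)$ and
$\|e\|^2:=\sum_i\|e_i\|_*^2$. Let $\Pi$ be the orthogonal projection that replaces every $e_i$ by the
average of $e_1,\dots,e_n$. Define $(Je)_i:=e_i-B\sum_{j\ne i}e_j$, so that
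\begin{equation}\label{e:J}
J=(I+B)(I-\Pi)+(I-qB)\Pi,
\end{equation}
where $B$ acts on each coordinate. By Lemma \ref{l:lin}, if all $f_j\ge f^*/2$ and $\|e\|$ is small,
then
\begin{equation}\label{e:step}
T(f_{-i})\ge f^*/2,\qquad\big\|T(f_{-i})-f_i+(Je)_i\big\|_\infty\le C\|e\|^2 .
\end{equation}

\subsection{Simultaneous and random updates}

For a step size $\lambda\in(0,1]$, consider the iteration
\begin{equation}\label{e:jacobi}
f_i^{k+1}:=(1-\lambda)f_i^k+\lambda T(f_{-i}^k),\qquad i=1,\dots,n .
\end{equation}
If $\eta$ is a point mass, then $qB=-(n-2)/2$, and a small symmetric error is multiplied to first order
by $1-\lambda n/2$. So the iteration is unstable for $\lambda>4/n$. This is the familiar loss of
stability as competitors are added, see \cite{Puu08}. For $n\ge5$, no distribution of private costs has
a smaller threshold.

\begin{thm}[Critical step size]\label{t:jacobi}
Suppose that $n\ge5$ and $\lambda<4/n$, or that $n=3$ and $\lambda\le1$, or that $n=4$ and
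$\lambda\le0.94$. Then (\ref{e:jacobi}) converges uniformly to $(f^*,\dots,f^*)$ from every profile
uniformly close enough to it. The convergence is geometric, with asymptotic rate bounded by a constant
less than $1$ that depends only on $n$ and $\lambda$.
\end{thm}

\begin{pf}
We first bound the numerical radius of $I-\lambda J$. By (\ref{e:J}), the ranges of $I-\Pi$ and $\Pi$
can be treated separately. By (\ref{e:rect}), the numerical radius of $B$ is at most
$(1/4+\rho_*^2)^{1/2}<0.7$. This gives the bound $1-0.3\lambda$ on the range of $I-\Pi$.

On the range of $\Pi$ we must bound $|1-\lambda(1-z)|$, with $z$ as in Proposition \ref{p:range}.
For $n=3$ it suffices to note that $|z|^2\le1/4+9\rho_*^2/4<0.71$. For $n\ge4$, put
$s:=\Re(1-z)=W+nP/2\ge1$, so that
\[
|1-\lambda(1-z)|^2=1-\lambda\big(2s-\lambda|1-z|^2\big).
\]
If $n\ge5$, then (\ref{e:ellipse}) gives
\[
(\Im z)^2\le\frac32Ws\le\frac{n-2}2Ws=\Big(\frac n2-s\Big)s .
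\]
Thus $|1-z|^2\le ns/2$ and $2s-\lambda|1-z|^2\ge2-\lambda n/2>0$. If $n=4$, then
\[
2s=2W^2+6WP+4P^2,\qquad|1-z|^2\le\tfrac{25}{16}W^2+7WP+4P^2 .
\]
Hence $2s-\lambda|1-z|^2\ge0.53W^2-0.58WP+0.24P^2$, and this quadratic form is positive definite.

In each case the numerical radius, and therefore the spectral radius, of $I-\lambda J$ is at most some
$\gamma(n,\lambda)<1$. For any $\gamma'\in(\gamma,1)$ there is an equivalent norm in which
$I-\lambda J$ has norm less than $\gamma'$. By (\ref{e:step}) and induction, the iterates stay above
$f^*/2$ and $\|e^k\|=O(\gamma'^k)$. Finally, Lemma \ref{l:lin} (i) gives
$\|e_i^{k+1}\|_\infty\le(1-\lambda)\|e_i^k\|_\infty+C\|e^k\|$. The uniform error thus has asymptotic
rate at most $\max\{\gamma,1-\lambda\}$.
\end{pf}

For $n=4$ the range $0.94<\lambda<1$ remains open. Damping can be avoided for every $n$ by letting
the players move one at a time in random order, as in \cite{GG}.

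\begin{thm}[Gauss--Seidel method in random order]\label{t:random}
At each step let one player $i$, drawn uniformly and independently of the past, replace $f_i$ by
$T(f_{-i})$. Let $p<1$. If the initial profile is uniformly close enough to $(f^*,\dots,f^*)$, then with
probability at least $p$ the iterates are well defined, converge uniformly to $(f^*,\dots,f^*)$, and
satisfy
\[
\|e^k\|^2\le C\Big(1-\frac1{100n}\Big)^k\qquad\text{for all }k .
\]
\end{thm}

\begin{pf}
Write $B=A-G$ with $A$ skew-adjoint and $G$ self-adjoint. By (\ref{e:rect}),
$0\le qG\le(n-2)/2$. We also have
\begin{equation}\label{e:A}
q^2\|A\|^2\le3n/13,\qquad\|A\|^2\le0.115 .
\end{equation}
For $n=3$ this follows from (\ref{e:rect}). For $n\ge4$ it follows because the right side of
(\ref{e:ellipse}) is at most $3n^2/(16n-12)\le3n/13$.

Let $J_s$ and $J_a$ be the self-adjoint and skew-adjoint parts of $J$, and define on real profiles
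\[
Q(e):=\big\langle\big(J_s+\tfrac14(I+n\Pi)\big)e,e\big\rangle .
\]
Put $e':=e-\Pi e$ and $e'':=\Pi e$. By (\ref{e:J}),
\[
\tfrac34\|e\|^2\le Q(e)\le\tfrac54\|e'\|^2+n\|e''\|^2 .
\]
Let $e^{(i)}$ be obtained from $e$ by subtracting $(Je)_i$ from coordinate $i$. The diagonal blocks of
the operator defining $Q$ equal $\frac32I$. Hence
\[
\sum_{i=1}^n\big(Q(e^{(i)})-Q(e)\big)
=-2\langle J_se,Je\rangle+\tfrac32\|Je\|^2-\tfrac12\langle(I+n\Pi)e,Je\rangle .
\]
The first two terms add up to $2\|J_ae\|^2-\frac12\|J_se-J_ae\|^2$. Moreover,
\[
\|J_ae\|^2\le\|A\|^2\big(\|e'\|^2+q^2\|e''\|^2\big),\qquad
\langle(I+n\Pi)e,Je\rangle\ge\tfrac12\|e'\|^2+(n+1)\|e''\|^2 .
\]
With (\ref{e:A}) we obtain
\[
\sum_{i=1}^n\big(Q(e^{(i)})-Q(e)\big)\le-0.02\|e'\|^2-\frac n{26}\|e''\|^2\le-\frac{Q(e)}{64}.
\]

By (\ref{e:step}), the true error after a move of player $i$ is $e^{(i)}+O(\|e\|^2)$. Put
$\gamma:=1-1/(100n)$. There is thus a $\delta>0$ such that, while $Q(e^k)\le\delta$, the bounds
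$f_j\ge f^*/2$ are preserved and the conditional expectation of $Q(e^{k+1})$ is at most
$\gamma Q(e^k)$. The process $\gamma^{-k}Q(e^k)$, stopped when it first exceeds $\delta$, is a
nonnegative supermartingale. By the maximal inequality it is never stopped with probability at least
$1-Q(e^0)/\delta$, and on that event the stated bound holds. Uniform convergence follows from
Lemma \ref{l:lin} (i), since almost surely every player moves infinitely often.
\end{pf}

\section{Applications to contests with uniform costs}

We return to two players, take $\K=\F$, and remove the requirement of a nearby starting point.
Assumption \ref{A} is not presupposed. Call $f\in\F$ \emph{admissible} if $\inf f>0$ and
$f(\theta)\le1/(4\theta)$. If $0<\epsilon\le1/(4\beta)$, every starting point becomes admissible after
one step, by (\ref{e:upper}). If $\epsilon=0$, some restriction is needed: the best response to a large
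effort is zero, and there is no best response to zero.

\begin{thm}[Global convergence]\label{t:global}
Suppose that some $\ell>\epsilon$ satisfies
\begin{equation}\label{e:ell}
\E\left[\frac{4\theta}{(1+4\ell\theta)^2}\right]>\beta,
\end{equation}
and that either (a) $\ell>1/(12\alpha)$, or (b) $\eta$ has a density bounded by a constant
$h<\sqrt{480}\,\ell$. Then exactly one $f^*$ satisfies Assumption \ref{A}. From every admissible
$f^0$, Algorithm \ref{a:GS} converges uniformly to $f^*$, with
$\limsup_k\|f^k-f^*\|_\infty^{1/k}\le\rho_*$.
\end{thm}

\begin{pf}
Write $\phi_f(x):=\E[\psi(x,f(\theta))]$. The left side of (\ref{e:ell}) is
$\E[\psi(\ell,1/(4\theta))]$. Denote it by $\kappa^2\beta$, where $\kappa>1$. It is at most
$1/(4\ell)$, so $\epsilon<\ell<1/(4\beta)$.

Let $f$ be admissible and let $c:=\min\{\inf f,\ell\}$. The function $\psi$ decreases in $x$, and
$\psi(c,\cdot)$ decreases on $[c,\infty)$. Therefore
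\[
\phi_f(\kappa c)\ge\kappa^{-2}\phi_f(c)\ge\kappa^{-2}\,\E[\psi(\ell,1/(4\theta))]=\beta,
\]
which implies $Tf\ge\kappa c$. With (\ref{e:upper}), this shows that the iterates remain admissible and,
after finitely many steps, enter the invariant set
\[
\mathcal D:=\{f\in\F:\ \ell\le f(\theta)\le1/(4\theta)\}.
\]
In particular, every $f^*$ satisfying Assumption \ref{A} lies in $\mathcal D$. For $f\in\mathcal D$ we
have $\phi_f(Tf(\theta))=\theta$.

Case (a). For $f,\tilde f\in\mathcal D$ and $s\in[0,1]$, let $f_s:=f^{1-s}\tilde f^s\in\mathcal D$.
Fix a type, let $x_s$ be its best response to $f_s$, and put $Y_s:=f_s(\theta_2)$. Implicit
differentiation gives
\[
\frac{d\log x_s}{ds}\;\E\left[\frac{Y_s}{(x_s+Y_s)^3}\right]
=\E\left[\frac{Y_s}{(x_s+Y_s)^3}\cdot\frac{1-Y_s/x_s}{2}\cdot
\log\frac{\tilde f(\theta_2)}{f(\theta_2)}\right].
\]
Here $0<Y_s/x_s\le1/(4\alpha\ell)<3$. So $T$ is a contraction of $\mathcal D$ for the complete metric
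$\|\log f-\log\tilde f\|_\infty$.

Case (b). Let $F$ be the distribution function of $\eta$. For $f\in\mathcal D$ and $y\ge\ell$, the
probability that $Tf(\theta)>y$ is $F(\phi_f(y))$. Hence
\[
\phi_{Tf}(x)=\psi(x,\ell)+\int_\ell^\infty\frac{x-y}{(x+y)^3}\,F(\phi_f(y))\,dy .
\]
The squared Hilbert--Schmidt norm of this kernel on $L^2(\ell,\infty)$ is
\[
\int_\ell^\infty\!\!\int_\ell^\infty\frac{(x-y)^2}{(x+y)^6}\,dx\,dy
=\frac13\int_{2\ell}^\infty\frac{(s-2\ell)^3}{s^6}\,ds=\frac1{240\,\ell^2}.
\]
The kernel is real and skew-symmetric, so its nonzero singular values occur in pairs. Its operator norm
is thus at most $1/(\sqrt{480}\,\ell)$, and for $f,\tilde f\in\mathcal D$,
\begin{equation}\label{e:contr}
\|\phi_{Tf}-\phi_{T\tilde f}\|_{L^2(\ell,\infty)}
\le\frac h{\sqrt{480}\,\ell}\,\|\phi_f-\phi_{\tilde f}\|_{L^2(\ell,\infty)} .
\end{equation}
The functions $\phi_{f^k}$ therefore form a Cauchy sequence in $L^2(\ell,\infty)$. They are
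equi-Lipschitz there, so the sequence is uniformly Cauchy. Their derivatives on $[\ell,1/(4\alpha)]$ are
bounded above by a negative constant, so $(f^k)$ is uniformly Cauchy as well. Its limit $f^*$ lies in
$\mathcal D$ and satisfies $\phi_{f^*}(f^*(\theta))=\theta$. By (\ref{e:contr}), it is the only fixed
point in $\mathcal D$.

In both cases the rate follows from Theorem \ref{t:rate} (i).
\end{pf}

\begin{cor}[Uniform costs]\label{c:uniform}
Let $0\le\epsilon\le1/(12\beta)$. The conclusions of Theorem \ref{t:global} hold if $\beta<9\alpha/4$.
They also hold if $\E[\theta]\ge\beta/2$ and $\eta$ has a density bounded by $2/\beta$. In particular,
they hold for the uniform distribution on any interval $[\alpha,\beta]\subset(0,\infty)$.
\end{cor}

\begin{pf}
Let $\beta<9\alpha/4$. For $\ell=1/(12\alpha)$ we have $\ell\le1/(4\theta)\le3\ell$, so the left side
of (\ref{e:ell}) is at least $\psi(\ell,3\ell)=9\alpha/4>\beta$. A slightly larger $\ell$ satisfies both
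(\ref{e:ell}) and (a). In the second case take $\ell=1/(10\beta)$. The left side of (\ref{e:ell}) is at
least $4\E[\theta]/1.96>\beta$, and (b) holds because $20<\sqrt{480}$. A uniform distribution falls
under the first case if $\beta<2\alpha$, and under the second otherwise.
\end{pf}

\begin{ex}[The symmetric contest of \cite{Fey,GXZ}]\rm
Let $\eta$ be uniform on $[0.01,1.01]$ and let $\mathcal A=[0,100]$. By Corollary \ref{c:uniform}, exact
best responses converge uniformly to the equilibrium from every admissible starting point, for instance
from any constant in $(0,1/4.04]$. In \cite[Example 5.1]{GXZ} the prior is replaced by a product grid and
the behavioural functions by polynomials. By item 2 of Section 2, each of these finite problems has a
positive symmetric equilibrium. Theorem \ref{t:rate} shows that \cite[Algorithm 5.1]{GXZ} converges to
it locally, with asymptotic rate below $0.2005$ per sweep, for every degree and every grid size.
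\end{ex}

\end{document}
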